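\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ave}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Inferring non-equilibrium from one time series:\\
anharmonic systems and a pitfall that survives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary scalar Gaussian signal is time-reversible. One coordinate of a linear
Langevin system therefore shows no arrow of time, and in general it fixes neither
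its own response nor the entropy production. We determine what remains of this
obstruction in three classes of anharmonic overdamped systems with additive noise,
observed without error at arbitrarily short lags. First, among two-temperature
Brownian gyrators whose potential is a polynomial with positive definite leading
form, we find all those that conduct heat while the observed coordinate is
reversible. They are the harmonic ones and a single quartic family, whose
non-Gaussian steady state we obtain exactly. Second, for linearly coupled networks
of any size, with independent baths and a confining anharmonic polynomial potential
on every node, there is no exception. A linear observable influenced by all nodes
is reversible only at equilibrium, and within this class its law determines the
total entropy production and the network itself, up to relabelling and affine
changes of single coordinates. Third, for a probe in a polynomial trap whose degree
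dominates that of its coupling to an unknown confined environment, we express the
response functions and the dissipated heat exactly through spontaneous correlations
of the probe. None of these results assumes generic parameters or weak nonlinearity.
\end{abstract}
\maketitle

\section{Introduction}

An experiment on a small system often delivers a single fluctuating signal $y(t)$,
whereas the quantities of thermodynamic interest belong to the whole state
$X\in\R^D$. For generic deterministic dynamics the embedding theorem closes this
gap~\cite{takens}. With noise, it is already unclear whether $y$ can tell if the
system is at equilibrium.

Lucente, Baldassarri, Puglisi, Vulpiani and Viale~\cite{lucente} examined this
question for linear systems. A linear observable is then Gaussian, and hence
reversible~\cite{weiss}, however much heat flows. Its correlation function mixes
memory and noise inseparably, so that an equilibrium system and a dissipative one
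can emit the same signal and respond differently to a force (see
also~\cite{crisanti}). They concluded that in general neither the response nor the
hidden dynamics can be recovered from one passive record, and they proposed to
combine records taken at different temperatures.

Real forces are never exactly linear, so the reach of this no-go result depends on
its converse. Is linearity the only way to hide dissipation from a linear
observable? Once linearity is lost, does the signal merely betray non-equilibrium,
or does it determine the entropy production and the response? An answer for generic
parameters would not settle the matter, because physical models have symmetries and
identical components.

We give exact answers for three classes of overdamped systems with additive noise.
Section~\ref{gyrator} treats the Brownian gyrator with a polynomial potential of
positive definite leading form. There, linearity is \emph{not} the only pitfall:
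exactly one other family exists. Section~\ref{converse} treats linearly coupled
networks with an anharmonic polynomial potential on every node, where all pitfalls
disappear and one signal determines every node that influences it.
Section~\ref{wayout} treats a probe in a sufficiently anharmonic trap, and gives
formulas for response and heat that need no model of the environment.
Section~\ref{conclusions} lists the limits of these results. Appendix~\ref{regular}
collects standard analytic facts, Appendix~\ref{networks} proves the theorem on
networks, and Appendix~\ref{classification} completes the classification of
gyrators.

\subsection{Brief account of earlier work}

Under partial observation, recent methods generally give lower bounds on the entropy
production. They use asymmetries of two-time~\cite{raux} or multi-time~\cite{cheng}
correlations, or the short-time curvature of correlations together with the steady
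density~\cite{cynar}. The last method is exact when all coordinates are recorded.
Other exact relations require a response experiment~\cite{harada} or information on
the forces~\cite{vsr}. Non-equilibrium response formulas~\cite{ckp,bmw} likewise
contain the force, which depends on hidden variables.

It is known that departures from Gaussianity can reveal irreversibility. This has
been shown for a granular intruder~\cite{granular}, for trapped active
particles~\cite{dabelow} and, perturbatively, for a cold tracer in a hot
bath~\cite{cold}. For a particle driven by an autonomous hidden force, Knight and
Pruessner~\cite{knight} argue that Gaussian driving in a harmonic trap is the only
nontrivial reversible case. Theorem~\ref{thm:gyr} shows that a non-Gaussian case
appears when the particle acts back on the hidden variable. The isotropic quartic
gyrator, which belongs to that family at one temperature ratio, was studied
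numerically in~\cite{chang}.

That nonlinearity helps to identify a network is an idea from control
theory~\cite{sontag,vizuete,vanelli}, where the system is deterministic and the
experimenter chooses its inputs. Our main tool, the algebra generated by an
observable and a generator, is adapted from the estimation algebras of nonlinear
filtering~\cite{hazewinkel,wong}. The gauge transformations and the
decomposition~\eqref{magnetic} are standard in that subject.

\section{Pitfalls of anharmonic gyrators}
\label{gyrator}

Let $\cP$ be the space of smooth functions whose derivatives of every order, zero
included, grow at most polynomially. All our systems are stationary solutions of
\begin{equation}\label{sde}
\dot X=F(X)+\Sigma\,\xi ,\qquad X\cdot MF(X)\le C-c|X|^2 .
\end{equation}
Here $\xi$ is a standard white noise, $\Sigma$ is constant and invertible, and $F$
has components in $\cP$. The inequality, required for some positive definite matrix
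$M$ and some $c,C>0$, expresses confinement. The steady state $\mu$ is unique, with
a positive density and finite moments. The generator $L$ and the semigroup $P_t$
preserve $\cP$ (Appendix~\ref{regular}).

For an operator $N$ on $\cP$ we write $\ave{N}=\int N1\,d\mu$, with functions acting
by multiplication. Thus $\ave{u_0P_{t_1}u_1\cdots P_{t_k}u_k}$ is the steady
correlation of $u_0,\dots,u_k$ at successive lags $t_1,\dots,t_k$. A signal is
\emph{reversible} if the processes $y(t)$ and $y(-t)$ have the same law.

The Brownian gyrator~\cite{filliger} with potential $U$ is
\begin{equation}\label{bg}
\dot x=-U_x+\sqrt{2T_1}\,\xi_1,\qquad \dot z=-U_z+\sqrt{2T_2}\,\xi_2,\qquad r=T_2/T_1,
\end{equation}
where subscripts $x,z$ denote derivatives and only $x$ is observed. Detailed balance
holds exactly when $(U_x/T_1,U_z/T_2)$ is a gradient, that is, when $r=1$ or
$U_{xz}\equiv0$. In all other cases the entropy production is positive and heat
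flows between the baths.

\begin{theorem}\label{thm:gyr}
Let $U(x,z)$ be a polynomial whose homogeneous part of highest degree is positive
definite. Assume $U_{xz}\not\equiv0$ and $r\neq1$. Then $x(t)$ is reversible if and
only if either $U$ is quadratic, or $r>2$ and, up to a translation and an additive
constant,
\begin{equation}\label{family}
U=\frac{\gamma}{8}\Big[(r-2)x^4+4x^2z^2+\frac{z^4}{\nu}\Big]
+\frac{\kappa}{2}\Big[x^2+\frac{z^2}{\nu}\Big],\qquad \nu=\frac{r-2}{r},
\end{equation}
with $\gamma>0$ and $\kappa\in\R$.
\end{theorem}

For instance, take $U=(x^2+z^2)^2$. The signal $x(t)$ is reversible at $T_2=T_1$, at
$T_2=4T_1$, and at no other ratio. At $T_2=4T_1$ it is non-Gaussian and heat flows,
yet its bridges and excursions have the same time symmetry as at equilibrium.

The quadratic case is the Gaussian one of~\cite{weiss,lucente}. We now
solve~\eqref{family}. Appendix~\ref{classification} shows that there is no other
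case.

\subsection{An exactly solvable quartic gyrator}

A common rescaling of $x$ and $z$ makes $T_1=1/2$ and only changes $\gamma$. For
any polynomial $\chi(z)$, put $\Psi=U+\chi$. A direct computation, valid for every
$U$, gives
\begin{equation}\label{gauge}
\begin{gathered}
K:=e^{-\Psi}Le^{\Psi}=\tfrac12\partial_x^2+\tfrac r2\partial_z^2+(r\Psi_z-U_z)\partial_z+Q,\\
2Q=U_{xx}+r\Psi_{zz}+\Psi_z(r\Psi_z-2U_z)-U_x^2 .
\end{gathered}
\end{equation}
For the potential~\eqref{family} choose $\chi(z)=-\nu U(0,z)$. With
$\theta=z\partial_z$ and $\beta=\gamma/(2\nu)$, Eq.~\eqref{gauge} becomes
\begin{equation}\label{Kexact}
K=\tfrac12\partial_x^2+\lambda(x)+K_z,\qquad
K_z=\tfrac r2\partial_z^2+\big[\omega(x)+\beta z^2\big]\theta+\big(\tfrac\gamma2+3\beta\big)z^2 ,
\end{equation}
where $\lambda$ is a polynomial and $\omega(x)=(r-1)\gamma x^2+\kappa/\nu$.

Let $\zeta$ be a standard normal variable and define
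\begin{equation}
G(s)=\mathbb E\,\big|s+\sqrt{\tau}\,\zeta\big|^{\nu},\qquad \tau=(r-2)/\gamma .
\end{equation}
This function is positive and belongs to $\cP$. The heat equation
$\partial_\tau G=G''/2$ and the scaling relation $sG'+2\tau\partial_\tau G=\nu G$
give $\tau G''+sG'=\nu G$. Equivalently,
$\frac\gamma2G-\beta sG'=\frac r2G''$. Applying the formal adjoint of $K_z$ to
$G(zz')$, with $s=zz'$, we find
\begin{align}
K_z^\dagger\,G(zz')&=\tfrac r2z'^2G''+z^2\big(\tfrac\gamma2G-\beta sG'\big)-\omega(x)(sG'+G)\nonumber\\
&=\tfrac r2(z^2+z'^2)G''-\omega(x)(sG'+G).\label{kernel}
\end{align}
The result is symmetric in $z$ and $z'$.

Now introduce on $\cP$ the symmetric bilinear form
\begin{equation}
\cB(u,v)=\int u(x,z)\,v(x,z')\,e^{-\Psi(x,z)-\Psi(x,z')}\,G(zz')\,dx\,dz\,dz' .
\end{equation}
Since $0<\nu<1$, the quartic part of $\Psi$ is positive definite, and integrations by
parts produce no boundary terms. Equations~\eqref{Kexact} and~\eqref{kernel} give
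$\cB(Lu,v)=\cB(u,Lv)$. Hence $\cB(P_su,P_{t-s}v)$ does not depend on $s$, and $P_t$
is symmetric for $\cB$.

In particular $\cB(P_tu,1)=\cB(u,1)$. So the positive measure $\cB(\cdot,1)$ is
invariant, and the steady density is
\begin{equation}
\rho(x,z)\propto e^{-\Psi(x,z)}\int e^{-\Psi(x,z')}\,G(zz')\,dz' .
\end{equation}
Its $x$-marginal decays faster than any Gaussian. Multiplication by a function of
$x$ is also symmetric for $\cB$. For such functions $u_0,\dots,u_k$ we can therefore
move all factors of $\cB(u_0P_{t_1}\cdots P_{t_k}u_k,1)$ to the second argument,
which gives
\[
\ave{u_0P_{t_1}u_1\cdots P_{t_k}u_k}=\ave{u_kP_{t_k}\cdots u_1P_{t_1}u_0}.
\]
Thus $x(t)$ is reversible. Detailed balance would require a form concentrated on
$z=z'$. An observer of $x$ sees a reversible signal even when the form is non-local
in the hidden variable.

\section{A converse to the no-go theorem for networks}
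\label{converse}

We now take a linear system of any dimension, with independent baths, and make its
on-site forces anharmonic:
\begin{equation}\label{net}
\dot x_i=F_i+\sqrt{2T_i}\,\xi_i,\qquad F_i=f_i(x_i)+\sum_{j\ne i}A_{ij}x_j,\qquad
y=\sum_{i=1}^D c_ix_i .
\end{equation}
We call~\eqref{net} an \emph{anharmonic network} if all $T_i>0$ and the following
two conditions hold.
\begin{itemize}
\item Each $f_i$ is a polynomial of odd degree $n_i\ge3$ with negative leading
coefficient.
\item Every node influences $y$: in the graph with an arrow $j\to i$ whenever
$A_{ij}\neq0$, every node has a path, possibly of length zero, to a node with
$c_i\ne0$.
\end{itemize}
The first condition implies confinement. The second only discards nodes that have
no effect on $y$. Couplings may be non-reciprocal, nodes may be identical, and the
anharmonic terms may be arbitrarily small. The entropy production rate is
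$\sigma=\sum_i\ave{F_i^2/T_i+\partial_iF_i}$, where the $i$th term is the entropy
flow into the $i$th bath.

\begin{theorem}\label{thm:net}
\leavevmode
\begin{enumerate}
\item[(a)] The signal of an anharmonic network is reversible if and only if the
whole network satisfies detailed balance, that is, $A_{ij}T_j=A_{ji}T_i$ for all
$i\neq j$.
\item[(b)] If the signals of two anharmonic networks have the same law, then the
networks have the same number of nodes. One is carried to the other, together with
its observable, by a permutation of the nodes and invertible affine changes of the
single coordinates. In particular they have the same $\sigma$, and the same entropy
flow into corresponding baths.
\end{enumerate}
\end{theorem}

Both statements fail for linear $f_i$, already for $D=2$~\cite{lucente}. The proof
is in Appendix~\ref{networks}. It starts from the following observation, which we
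also use in the other two problems.

Call \emph{word} a real non-commutative polynomial $w$ in the two letters $y$ and
$L$. Its \emph{value} is the differential operator $w(y,L)$. Its \emph{reverse}
$w^*$ is obtained by reading every monomial backwards. Differentiating a correlation
function with respect to a lag inserts a factor $L$. Hence, for any words $w_j$,
\begin{equation}\label{measurable}
\ave{w_0P_{t_1}w_1\cdots P_{t_k}w_k}
\end{equation}
is a finite linear combination of derivatives of multi-time moments of $y$, with
some lags set to $0^+$. It is therefore determined by the law of $y$. If $y$ is
reversible, then
\begin{equation}\label{reversal}
\ave{w_0P_{t_1}w_1\cdots P_{t_k}w_k}=\ave{w_k^*P_{t_k}\cdots w_1^*P_{t_1}w_0^*}.
\end{equation}

So a function of the hidden variables has measurable correlations as soon as it is
the value of a word. Repeated commutators with the velocity $[L,y]$ remove the
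derivatives from $L$, and leave derivatives of the squared force. For linear forces
the third commutator is zero. For anharmonic networks it is a nonconstant function,
from which the hidden nodes can be reached one layer at a time.

\section{A way out: response from spontaneous fluctuations}
\label{wayout}

Theorem~\ref{thm:net} makes assumptions on every hidden node. To obtain the response
of the observed particle, it is enough that the particle itself be anharmonic.
Consider a system~\eqref{sde} of the form
\begin{equation}\label{probe}
\dot x=F(x,z)+\sqrt{2T}\,\xi,\qquad \dot z=B(x,z)+\Sigma'\xi',\qquad y=x,
\end{equation}
with $z\in\R^{D-1}$ and independent noises. We assume that $F$ and $B$ are
polynomials in $x$, and that for some integers $n$ and $m\geq1$
\begin{equation}\label{dominance}
\deg_xF=n,\qquad \deg_x\nabla_zF\le m-1,\qquad \deg_xB\le m,\qquad n>2m ,
\end{equation}
where the leading coefficient $F_n$ is a negative constant. Apart from~\eqref{sde},
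the dependence on $z$ is arbitrary. The case $n=3$, $m=1$ is a particle in a quartic
trap, coupled by springs to an environment that may be nonlinear and active.

Let $\cC(t)=\ave{xP_tx}$, and let $\cR(t)=\ave{\partial_xP_tx}$ be the response to an
impulsive force on $x$. The responses of higher order are
$\ave{\partial_xP_{t_1}\cdots\partial_xP_{t_k}x}$. The heat released per unit time
into the bath of the probe is
$\dot q=\ave{F\circ\dot x}=\ave{F^2+T\partial_xF}$. We speak of the \emph{two-bath
case} when $(F,B)=-\nabla U$, $\Sigma'=\sqrt{2T'}\,I$ and $\nabla_zF\not\equiv0$.

\begin{theorem}\label{thm:probe}
For the systems~\eqref{probe} satisfying~\eqref{dominance}, in any dimension:
\begin{enumerate}
\item[(a)] The law of $x(t)$ determines $T$, $n$, all joint multi-time moments of
$x$ and $F$, the responses of all orders, and $\dot q$. In the two-bath case it also
determines $T'$ and $\sigma$.
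\item[(b)] If $x(t)$ is reversible, then $\dot q=0$ and $\cR=-\dot{\cC}/T$. In the
two-bath case the whole system is then at equilibrium.
\item[(c)] Given $n$ and $\eta>0$, one can estimate $\cR(t)$ at a fixed $t>0$,
$\dot q$ and, in the two-bath case, $\sigma$ from one record of duration $\cT$, with
error $O(\cT^{-1/2+\eta})$ in probability. The sampling step decreases as a power of
$\cT$, and the implied constant depends on the system.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\cJ=[L,x]=2T\partial_x+F$. Then $[\cJ,x]=2T$, which gives $T$. Let $\cH$ be
the generator of $z$ at fixed $x$, so that
\[
L=\frac{\cJ^2}{4T}+\cH-\frac{F^2}{4T}-\frac{\partial_xF}{2}.
\]
With $\Phi=\frac1{2T}\int_0^xF\,dx$ we have $\cJ=2Te^{-\Phi}\partial_xe^{\Phi}$. The
operator $e^{\Phi}\cH e^{-\Phi}$ is obtained from $\cH$ by replacing $\nabla_z$ with
$\nabla_z-\nabla_z\Phi$, so it is a polynomial in $x$ of degree at most $2m$.
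Writing $\ad_{\cJ}=[\cJ,\cdot\,]$, we get $\ad_{\cJ}^j\cH=0$ for $j>2m$. Therefore
\begin{equation}\label{identity}
\ad_{\cJ}^jL=-\tfrac12(2T)^{j-1}\,\partial_x^j(F^2)\qquad(j\ge n).
\end{equation}
The dynamics of the environment has dropped out.

By~\eqref{identity}, $2n$ is the largest $j$ with $\ave{\ad_{\cJ}^jL}\ne0$, and that
average gives $F_n^2$, hence $F_n$. Write $F=\sum_jF_j(z)x^j$ and
$F^2=\sum_js_j(z)x^j$. For $j\ge n$, Taylor's formula
\[
s_j=\sum_{l\ge0}\frac{(-x)^l}{j!\,l!}\,\partial_x^{j+l}(F^2)
\]
shows that $s_j$ is the value of a word. For $j=n-1,\dots,0$, the difference
$s_{n+j}-2F_nF_j$ is a polynomial in $F_{j+1},\dots,F_{n-1}$. Solving recursively, we
find that $F$ is the value of a word $\varphi$, whose coefficients depend only on
$n$ and, smoothly, on $T$ and $F_n$.

It follows that $\partial_x=(\cJ-F)/(2T)$ and $\cH=L-T\partial_x^2-F\partial_x$ are
values of words too. The joint moments, the responses and
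$\dot q=\frac12\ave{F\cJ+\cJ F}$ thus have the form~\eqref{measurable}. In the
two-bath case $\partial_xB=\nabla_zF$, so
\[
[[\partial_x,\cH],F]=|\nabla_zF|^2,\qquad [[\cH,F],F]=2T'|\nabla_zF|^2 .
\]
The ratio of the averages gives $T'$, and energy balance gives
$\sigma=\dot q\,(1/T-1/T')$.

(b) Since $\cJ^*=-\cJ$, each word $\ad_{\cJ}^jL$ equals its reverse. The word
$\varphi$ is a polynomial in $x$ and in these words with $j\geq n$, whose values
commute. So $\varphi^*$ also has value $F$. Equation~\eqref{reversal} now gives
$\dot q=-\dot q$, and $\ave{FP_tx}=\ave{xP_tF}=\dot{\cC}(t)$. Stationarity gives
$\ave{\cJ P_tx}=-\dot{\cC}(t)$, and with it the known formula~\cite{ckp,bmw}
\begin{equation}\label{fdr}
2T\,\cR(t)=-\dot{\cC}(t)-\ave{FP_tx}.
\end{equation}
Hence $\cR=-\dot{\cC}/T$. In the two-bath case $\dot q=0$ means $\sigma=0$.

(c) By (a), each quantity is a smooth function of finitely many derivatives of
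moment functions, of order at most some $k=k(n)$. By Appendix~\ref{regular}, the
moment functions are smooth up to zero lag, and their empirical averages have
variance $O(1/\cT)$, uniformly in the sampling step $\eps\le1$. One-sided finite
differences of accuracy order $p$ then have error $O(\eps^p+\eps^{-k}\cT^{-1/2})$.
Choose $\eps$ of order $\cT^{-1/(2p+2k)}$, with $t/\eps$ an integer, and take $p$
large.
\end{proof}

The gyrators~\eqref{family} have $n=3$ and $m=2$, and they violate (b). So the
condition $n>2m$ cannot be dropped.

\subsection{The formula at work for a quartic trap}

Let $F=-gx^3-kx+h(z)$ with $g>0$, and let $B$ be affine in $x$. This covers the
linear examples of~\cite{lucente} with independent baths, once a quartic trap is
added to the observed coordinate. Equation~\eqref{identity} reads
\[
Z:=-\ad_{\cJ}^3L=24gT^2\,\big(10gx^3+4kx-h(z)\big).
\]
The trap need not be calibrated, because
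$\ave{\ad_{\cJ}^3Z}=11520\,g^2T^5$ and
$\ave{\ad_{\cJ}Z}=96gT^3(15g\ave{x^2}+2k)$.

The hidden function $Z$ has a proxy built from eight consecutive samples. With
$\delta_j=x((j+1)\eps)-x(j\eps)$, set
\begin{equation}
Z_\eps=\eps^{-4}\,(\delta_1\delta_2\delta_6-\delta_0\delta_4\delta_5).
\end{equation}
Inside a correlation function, an increment acts as
$\Delta=[P_\eps,x]=\eps\cJ+\frac12\eps^2(L\cJ+\cJ L)+O(\eps^3)$. Hence $Z_\eps$ acts
as
\[
\eps^{-4}\big(P_\eps\Delta^2P_{3\eps}\Delta-\Delta P_{3\eps}\Delta^2P_\eps\big)
=L\cJ^3-3\cJ L\cJ^2+3\cJ^2L\cJ-\cJ^3L+O(\eps)=Z+O(\eps).
\]
Substituting $F=9gx^3+3kx-Z/(24gT^2)$ into~\eqref{fdr}, we obtain for $t>0$
\begin{equation}\label{explicit}
\cR(t)=-\frac{\dot{\cC}(t)+3k\,\cC(t)+9g\ave{x(0)^3x(t)}}{2T}
+\lim_{\eps\to0}\frac{\ave{Z_\eps\,x(t)}}{48gT^3}.
\end{equation}
Only the unperturbed signal appears on the right. The factor $1/g$ shows how the
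formula degenerates in the linear limit, as the no-go theorem requires.

\section{Conclusions}
\label{conclusions}

In the classes studied here, the impossibility described in~\cite{lucente} is
exceptional. Confining polynomial anharmonicity on every node of a linearly coupled
network makes one signal sufficient to determine all nodes that influence it, and
their entropy production. A dominant polynomial trap on the probe alone is
sufficient for its response and its heat. The converse to the Gaussian theorem is
nevertheless not universal: among polynomial gyrators with positive definite leading
form it fails precisely on the family~\eqref{family}.

Our results concern overdamped dynamics with additive noise. The inference uses
arbitrarily short lags and assumes no measurement error. Theorem~\ref{thm:net} is a
uniqueness statement without a stability estimate, and the constants in
Theorem~\ref{thm:probe}(c) may be large. We have not classified the pitfalls of
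nonlinear couplings with several hidden variables, or those of networks that mix
harmonic and anharmonic nodes.

\appendix

\section{Regularity of correlation functions}
\label{regular}

Under~\eqref{sde}, every $W=(1+X\cdot MX)^p$ with $p\geq1$ satisfies $LW\le C'-c'W$
for some $c',C'>0$. We use the standard consequences of this inequality for elliptic
diffusions~\cite{meyn,msh}. The process does not explode. It has a unique invariant
probability $\mu$, with a positive smooth density and finite moments. Finally,
$|P_tu-\ave u|\le C''e^{-c''t}W$ whenever $|u|\le W$, with $c''>0$.

The last bound and the Markov property give exponential decay of the covariance of
two monomials in the signal, each supported in a time window of bounded length.
Their empirical averages therefore have variance $O(1/\cT)$, uniformly in the
sampling step $\eps\leq 1$.

For $u\in\cP$, Dynkin's formula and the backward equation give
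$P_tu=u+\int_0^tP_sLu\,ds$ and $L^jP_tu=P_tL^ju$. So every $L^jP_tu$ is polynomially
bounded, uniformly in $t$. Fix a number of derivatives, and rescale the ball of
radius $(1+|X|)^{-p}$ around $X$ to unit size. For $p$ large, the rescaled operator
has constant principal part, and its coefficients are bounded together with that
many derivatives, uniformly in $X$. Interior elliptic estimates then bound the
derivatives of $P_tu$ polynomially, uniformly in $t$.

Thus $P_t$ preserves $\cP$, with bounds that depend only on those of $u$. Taylor
expansion in each lag, with remainders bounded in $\cP$, shows that correlation
functions are smooth on $[0,\infty)^k$ and that each derivative inserts a factor
$L$. This justifies~\eqref{measurable}, \eqref{reversal} and the expansion of
$Z_\eps$.

\section{Anharmonic networks}
\label{networks}

\subsection{Matched models}

Consider a system with polynomial drift and independent baths, and rescale each
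coordinate so that $T_i=1$. Then
\begin{equation}\label{magnetic}
L=\sum_i\cD_i^2-V,\qquad \cD_i=\partial_i+\tfrac12F_i,\qquad
V=\tfrac14|F|^2+\tfrac12\nabla\cdot F .
\end{equation}
The two-form $\Omega_{ij}=[\cD_i,\cD_j]=\frac12(\partial_iF_j-\partial_jF_i)$
vanishes exactly under detailed balance. The formal adjoint $L^\dagger$ has the same
shape, with $\cD_i=\partial_i-\frac12F_i$. It has the same $V$ and the opposite
$\Omega$.

A \emph{model} is one of these operators, $L$ or $L^\dagger$, together with a linear
function $y$. Two models $(L,y)$ and $(L',y')$ are \emph{matched} if the following
holds: whenever the values of a word in the two models are both multiplication
operators, $u$ and $u'$, we have $u=0$ if and only if $u'=0$.

\begin{lemma}\label{lem:match}
Two systems whose signals have the same law are matched. If $y$ is reversible, then
$(L,y)$ and $(L^\dagger,y)$ are matched.
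\end{lemma}
\begin{proof}
In the first case $\int u^2d\mu=\ave{w^2}=\int u'^2d\mu'$, and both densities are
positive. In the second, $w(y,L^\dagger)=w^*(y,L)^\dagger$, so $u'=w^*(y,L)$.
Equation~\eqref{reversal} applied to $w^2$ gives $\ave{u^2}=\ave{u'^2}$.
\end{proof}

Fix two matched models, with variables $x\in\R^D$ and $x'\in\R^{D'}$. Let $\fA_0$ be
the algebra of pairs $(w(y,L),w(y',L'))$. Its pairs of multiplication operators form
a ring on which both projections are injective. Let $\K$ be the fraction field of
this ring, viewed as a field of pairs of rational functions.

Let $\fA$ consist of the pairs $u^{-1}N$, with $N\in\fA_0$ and $u$ a nonzero element
of the ring. This is an algebra, because
$Nu^{-1}=\sum_{j\ge0}u^{-j-1}\ad_u^jN$ is a finite sum. Clearing denominators shows
that
\begin{equation}\label{principle}
\text{an element of $\fA$ whose two entries are functions belongs to $\K$.}
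\end{equation}
We usually write only the first entry of a pair. For example,
$\nabla u\cdot\nabla v=\frac12[[L,u],v]$ belongs to $\K$ whenever $u,v\in\K$.

Call a pair $(S,S')$ of sets of coordinates \emph{resolved} if $|S|=|S'|=s$ and
there are algebraically independent $u_1,\dots,u_s\in\K$ whose first entries depend
only on $x_S$ and whose second entries depend only on $x'_{S'}$. The pair of empty
sets is resolved.

For a resolved pair, the $u_a$ are local coordinates at generic points of $\R^S$,
and also of $\R^{S'}$. We use indices $a,b,c$ for these coordinates, summed when
repeated. The inverse Euclidean metric $g^{ab}=\nabla u_a\cdot\nabla u_b$ lies in
$\K$, and $\partial/\partial u_a=g_{ab}\nabla u_b\cdot\nabla$ preserves $\K$. Hence
the Christoffel symbols $\Gamma^c_{ab}$ lie in $\K$, and so does
$\nabla^2u_c=-g^{ab}\Gamma^c_{ab}$. It follows that $\fA$ contains
\begin{align}
\cD_a&:=\tfrac12g_{ab}\big([L,u_b]-\nabla^2u_b\big)=\sum_{i\in S}\frac{\partial x_i}{\partial u_a}\cD_i ,\label{Da}\\
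H&:=L-g^{ab}\big(\cD_a\cD_b-\Gamma^c_{ab}\cD_c\big)=\sum_{i\notin S}\cD_i^2-V.\label{H}
\end{align}

\begin{lemma}\label{lem:iso}
If the pair consisting of all coordinates is resolved, there is a complex affine map
$O$, with orthogonal linear part, such that $y'\circ O=y$, $V'\circ O=V$, and $O$
pulls $\Omega'$ back to $\Omega$.
\end{lemma}
\begin{proof}
By~\eqref{principle}--\eqref{H}, the field $\K$ contains $y$, $V=-H$ and the
components $[\cD_a,\cD_b]$ of $\Omega$. The field $\R(x')$ is algebraic over the
second entries of $\K$. The map from second to first entries therefore extends to an
embedding of $\R(x')$ into the algebraic closure of $\mathbb C(x)$.

The images $O_j(x)$ of the $x'_j$ are holomorphic on some complex ball, and
$u'\circ O=u$ for every $(u,u')\in\K$. Applied to $u_a$ and $g^{ab}$, this says that
the Jacobian of $O$ is orthogonal. Then $\partial_i\partial_jO\cdot\partial_kO$ is
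symmetric in $i,j$ and antisymmetric in $j,k$, so it vanishes. Hence $O$ is affine.
The remaining claims follow from $u'\circ O=u$.
\end{proof}

\subsection{Reaching all the nodes}

Now let each of the two matched models be an anharmonic network or its adjoint. The
commutators $[\cD_i,\cD_j]$ are then constants, and
\begin{equation}\label{V}
V=\sum_i\phi_i(x_i)+\frac12\sum_{i\ne j}A_{ij}f_i(x_i)\,x_j+(\text{a quadratic form}),
\qquad \deg\phi_i=2n_i .
\end{equation}
For a resolved pair, we call the variables not in $S$, or not in $S'$,
\emph{outer}.

\begin{lemma}\label{lem:grow}
Let $(S,S')$ be resolved. Suppose that both entries of some $u\in\K$ are affine in
the outer variables, with coefficients rational in the others, and that at least one
entry depends on an outer variable. Then a strictly larger pair is resolved.
\end{lemma}
\begin{proof}
Put $e_i=\partial_iu$ for $i\notin S$, and $\partial_e=\sum_{i\notin S}e_i\partial_i$.
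The $e_i$ depend only on $x_S$, so they commute with $H$ and with the outer $\cD_i$.
Thus $N=\frac12[H,u]=\sum_{i\notin S}e_i\cD_i$. Since the $[\cD_i,\cD_j]$ are
constants, $\ad_N^kH=-\partial_e^kV$ for all $k\ge3$.

Let $n$ be the largest degree $n_i$ among the outer nodes with $e_i\ne0$, taken over
both models. By~\eqref{principle}, $v=\partial_e^nV$ belongs to $\K$. Each term
$\partial_e^n(f_i(x_i)x_j)$ is affine in the outer variables. Indeed, it vanishes
unless $i$ is outer and $e_i\neq0$, and in that case $n_i\le n$. The term
$\partial_e^n\phi_i$, if nonzero, has the odd degree $2n_i-n$. Therefore
\[
v=\sum_{i\in R}p_i(x_i)+\ell,\qquad R=\{i\notin S:\ e_i\ne0,\ 2n_i-n\ge3\},
\]
where $\deg p_i\ge3$, the function $\ell$ is affine in the variables outside
$S\cup R$, and all coefficients lie in $\R(x_S)$. The second entry has the same form
with a set $R'$. By the choice of $n$, at least one of $R,R'$ is nonempty.

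Define $v_0=v$ and
\[
v_{l+1}=\tfrac12[[H,v],v_l]=\sum_{i\notin S}\partial_iv\,\partial_iv_l\in\K .
\]
For $l\ge1$ we have $v_l=\sum_{i\in R}p_{l,i}(x_i)$ up to a function of $x_S$, where
$p_{0,i}=p_i$ and $p_{l+1,i}=\partial_ip_i\,\partial_ip_{l,i}$. The degree of
$p_{l,i}$ increases strictly with $l$. So, for each $i$, the vectors
$(\partial_ip_{l,i}(x_i))_{1\le l\le|R|}$ span the whole space as $x_i$ varies.
Choosing the $x_i$ one after another, we see that the Jacobian
$\det(\partial_ip_{l,i})$ is not identically zero.

Hence $u_1,\dots,u_s,v_1,\dots,v_{|R|}$ are algebraically independent. The field
generated by all $u_a$ and all $v_l$ with $l\ge1$ has its first entries in
$\R(x_{S\cup R})$, so its transcendence degree is $s+|R|$. Computed from the second
entries, that degree is $s+|R'|$. Thus $|R|=|R'|\geq1$, and $(S\cup R,S'\cup R')$ is
resolved.
\end{proof}

Take a maximal resolved pair. Lemma~\ref{lem:grow} with $u=y$ shows that $S$ and
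$S'$ contain all the nodes that appear in $y$ and $y'$.

For indices in $S$, let $H_{i_1\dots i_p}=\ad_{\cD_{i_1}}\cdots\ad_{\cD_{i_p}}H$.
These operators commute with functions of $x_S$. Their components in the coordinates
$u_a$ consequently obey the usual rule for covariant derivatives,
\[
H_{ba_1\dots a_p}=[\cD_b,H_{a_1\dots a_p}]
-\sum_{l=1}^p\Gamma^c_{ba_l}H_{a_1\dots a_{l-1}ca_{l+1}\dots a_p},
\]
so they belong to $\fA$. At third order $H_{ijk}=-\partial_i\partial_j\partial_kV$.
Hence $H_{abc}\in\K$, and by~\eqref{V} these functions are affine in the outer
variables.

Suppose $A_{ij}\ne0$ with $i\in S$ and $j\notin S$. Then
$\partial_j\partial_i^3V=\frac12A_{ij}f_i'''\neq0$, so some $H_{abc}$ depends on
$x_j$. By Lemma~\ref{lem:grow} this contradicts maximality. The same holds for $S'$.
Since every node influences the signal, $S$ and $S'$ contain all the nodes. Thus
$D=D'$, and Lemma~\ref{lem:iso} provides the map $O$.

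\subsection{Proof of Theorem~\ref{thm:net}}

We show that $V'\circ O=V$ forces $O$ to be a real signed permutation, followed by a
real translation, which carries the drift of the first network to that of the
second.

Let $I$ and $I'$ be the sets of nodes of maximal degree in the two networks.
By~\eqref{V} the two maximal degrees have a common value $n$. Comparing leading forms
gives
\[
\sum_{i\in I}\alpha_ix_i^{2n}=\sum_{j\in I'}\alpha'_j\ell_j(x)^{2n},
\]
where $\alpha_i,\alpha'_j>0$ and $\ell_j$ is the linear part of $O_j$. Derivatives of
order $2n-1$ show that the $x_i$, $i\in I$, and the $\ell_j$, $j\in I'$, span the same
space. Hessian determinants in these variables give
$\prod_Ix_i^{2n-2}\propto\prod_{I'}\ell_j^{2n-2}$. By unique factorization and
orthogonality, each $\ell_j$ equals some $\pm x_i$, and the other components of $O$
do not involve $x_I$.

Now fix $x_I$ and repeat the argument in the remaining variables. Their leading form
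is again a sum of pure powers. After finitely many steps, and after relabelling and
reflecting the coordinates of the second network, $O$ is a translation. The
coefficients of $x_i^{2n_i}$ and $x_i^{2n_i-1}$ in $V$ and $V'$ are real constants,
so the translation is real. We absorb it too. These changes preserve the degrees and
leading coefficients of the on-site forces, and now $V=V'$.

As a polynomial in $x_i$, $4V-F_i^2$ has degree at most $n_i-1$. Let $F'$ be the
drift of the second network. Then $(F_i-F'_i)(F_i+F'_i)$ has degree less than $n_i$
in $x_i$. The second factor has degree exactly $n_i$, because both leading
coefficients are negative. Hence $F=F'$.

Applied to two networks with the same signal law, this proves (b). For (a), let $y$
be reversible and take $(L^\dagger,y)$ as second model. Its $V$ is that of the
network itself. By what we have just shown, $O$ is a symmetry of the drift, so it
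preserves $\Omega$. By Lemma~\ref{lem:iso} it also pulls $-\Omega$ back to $\Omega$.
Hence $\Omega=0$, which in the original units is $A_{ij}T_j=A_{ji}T_i$. Conversely,
detailed balance makes every signal reversible. \qed

\section{Classification of the gyrators}
\label{classification}

Assume the hypotheses of Theorem~\ref{thm:gyr}, with $T_1=1/2$. Suppose that $x$ is
reversible and that $U$ has degree $d\ge4$. We show that $U$ has the
form~\eqref{family}.

\subsection{No hidden function can be measured}

\begin{lemma}\label{lem:nofun}
If the values of a word and of its reverse are both multiplication operators, then
they do not depend on $z$.
\end{lemma}
\begin{proof}
Otherwise the field $\K$ of the matched models $(L,x)$ and $(L^\dagger,x)$ has
transcendence degree two. Lemma~\ref{lem:iso} then gives a map $O(x,z)=(x,\pm z+c)$
that preserves
\[
V=\frac{U_x^2}{4T_1}+\frac{U_z^2}{4T_2}-\frac{U_{xx}+U_{zz}}2
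\]
and reverses the sign of $\Omega$. Here $\Omega$ is a nonzero multiple of
$U_{xz}\,dx\wedge dz$. A translation cannot reverse the sign of a nonzero
polynomial, so $O$ is a reflection. The two highest coefficients of $V$ in $z$ show
that $c$ is real, and we may take $c=0$.

Then $U_{xz}$ is even in $z$. So $U=a(x)+b(z)+W(x,z)$, with $b$ even and $W$ odd in
$z$. Both $a$ and $b$ have degree $d$ and positive leading coefficients. The
vanishing of the odd part of $V$ reads
\[
\nabla\cdot\big(e^{-a/T_1-b/T_2}\,\nabla W\big)=0 .
\]
Multiplying by $W$ and integrating gives $\nabla W=0$. This contradicts
$U_{xz}\not\equiv0$.
\end{proof}

We conjugate all values of words by $e^{\Psi}$, as in~\eqref{gauge}. This does not
change multiplication operators. Call an operator \emph{even} if it is the value of a
word and also of its reverse. Expand
\[
K-\tfrac12\partial_x^2=\sum_jx^jK_j ,
\]
where the $K_j$ act on $z$. The word $\cJ=[L,x]$ has value $\partial_x$, and the
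words $\ad_{\cJ}^l(L-\frac12\cJ^2)$ equal their reverses. Their values commute with
$x$, so Taylor's formula shows that every $K_j$ is even. By Lemma~\ref{lem:nofun},
\begin{equation}\label{rule1}
\text{if $K_j$ is a multiplication operator, then it is a constant.}
\end{equation}

\subsection{An equation for the leading form}

Write $U=a(x)+\sum_{j=0}^mx^jw_j(z)$ with $w_m$ nonconstant. Then $1\le m\le d-1$ and
$\deg w_j\le d-j$, and $a$ has leading term $a_dx^d$ with $a_d>0$. Take $\chi=0$ for
the moment. For $j>m$, the operator $K_j$ is a function, hence a constant. Apply
this to $j=d+m-2$. By~\eqref{gauge}, the following function must be constant:
\[
\begin{cases}
-dm\,a_dw_m & \text{if } m<d-2,\\
-dm\,a_dw_m+\frac12(r-2)w_m'^2 & \text{if } m=d-2,\\
-dm\,a_dw_m+(r-2)w_m'w_{d-2}' & \text{if } m=d-1 .
\end{cases}
\]
The first case is impossible. The other two both force $r\ne2$ and
$\deg w_{d-2}=2$. Translate $z$ so that $w_{d-2}'=\gamma z$, with $\gamma\ne0$.

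Now $K_{d-2}$ equals $(r-1)\gamma\theta$ plus a polynomial in $z$ of degree at most
$d$, where $\theta=z\partial_z$. A nonzero $\chi$ adds $(r-1)\gamma z\chi'$ to it. We
choose $\chi$, of degree at most $d$, so that
$K_{d-2}=(r-1)\gamma\theta+\text{const}$. Then $\theta$ is even.

Decompose $K_j=\sum_{k\ge-2}K_j^{(k)}$, where $[\theta,K_j^{(k)}]=kK_j^{(k)}$. For a
polynomial $p$, the operator $p(\ad_\theta)K_j$ is the value of a word whose reverse
has value $p(-\ad_\theta)K_j$. By interpolation, $K_j^{(k)}$ is the value of a word
whose reverse has value $K_j^{(-k)}$. The latter is zero for $k\ge3$.

The coefficient of $\partial_z$ in~\eqref{gauge} has degree at most $d-1$. So, for
$k\geq3$ and $j+k\ge d-1$, the component $K_j^{(k)}$ is a multiple of $z^k$. By
Lemma~\ref{lem:nofun} it vanishes:
\begin{equation}\label{rule2}
\text{$Q$ contains no monomial $x^jz^k$ with $k\ge3$ and $j+k\ge d-1$.}
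\end{equation}

Put $N=2d-2$. A monomial $x^jz^k$ of degree $N$ with $k=1$ or $2$ has
$j\ge2d-4>m$, and is excluded by~\eqref{rule1}. So the part of $2Q$ of degree $N$ is
$Cx^N$ for some constant $C$. Let $u$ be the leading form of $U$, and $\chi_dz^d$ the
part of $\chi$ of degree $d$. Set
\[
\varrho=r-2,\qquad v=u+\frac{r-1}{\varrho}\chi_dz^d,\qquad C'=\frac{(d\chi_d)^2}{\varrho}.
\]
Completing the square in~\eqref{gauge} gives
\begin{equation}\label{HJ}
\varrho\,v_z^2-v_x^2=Cx^N+C'z^N .
\end{equation}

\subsection{The degree is four}

Define $E=v_x^2+Cx^N=\varrho v_z^2-C'z^N$. Then $E_z=2v_xv_{xz}$ and
$E_x=2\varrho v_zv_{xz}$, and Euler's identity gives
\begin{equation}\label{euler}
NE=2v_{xz}\,h,\qquad h=\varrho xv_z+zv_x .
\end{equation}
Since $v$ contains the monomial $\frac\gamma2x^{d-2}z^2$, we have
$v_{xz}\not\equiv0$.

Suppose that $v_{xz}(1,z)$ has a complex root $s\ne0$, of multiplicity $l$. Then
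$E(1,s)=0$. Assume first that $v_x(1,s)\ne0$. Integrating $E_z$ gives
$E\sim2v_xv_{xz}(z-s)/(l+1)$ as $z\to s$. By~\eqref{euler}, at the point $(1,s)$,
\[
h=0,\qquad h_z=\frac{N}{l+1}\,v_x .
\]
At the same point, Euler's identity for $v_z$ gives $sv_{zz}=(d-1)v_z$, and $h=0$
gives $\varrho v_z=-sv_x$. Hence
\[
h_z=\varrho v_{zz}+v_x=-(d-2)\,v_x ,
\]
a contradiction. So $v_x(1,s)=0$. Exchanging the roles of $x$ and $z$ gives
$v_z(1,s)=0$ as well.

Now $E(1,s)=0$ implies $C=C'=0$. Thus $u=v$ and $u_x^2=\varrho u_z^2$. If
$\varrho<0$, this forces $u=0$. If $\varrho>0$, it makes $u$ constant along a real
direction. Both conclusions contradict positive definiteness, so no such root
exists.

Therefore $v_{xz}$ is a monomial, and $v$ is a combination of $x^d$, $x^{d-2}z^2$ and
$z^d$. Then $v_x^2$ contains $x^{2d-6}z^4$ with a nonzero coefficient. All other
terms of~\eqref{HJ} have degree $0$, $2$, $d$ or $N$ in $z$, and $N\ge6$. Hence
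$d=4$.

\subsection{The terms of lower degree}

We now have $u=\frac\alpha4x^4+\frac\gamma2x^2z^2+\frac\beta4z^4$. A translation of
$x$ removes the monomial $xz^2$, and~\eqref{rule1} and~\eqref{rule2} apply equally in
the new coordinates. Thus
\[
U=\tfrac\alpha4x^4+a_3x^3+\tfrac\kappa2x^2+a_1x+\tfrac\gamma2x^2z^2+e\,xz+b(z).
\]
Up to constants,
\[
K_4=\gamma\big(\tfrac12\varrho\gamma-\alpha\big)z^2,\qquad
K_3=(\varrho\gamma-\alpha)\,ez-3a_3\gamma z^2 .
\]
By~\eqref{rule1}, $\alpha=\varrho\gamma/2$ and $e=a_3=0$. Then $K_1$ is the function
$-a_1\gamma z^2+\text{const}$, so $a_1=0$.

Write $\Psi_z=\gamma x^2z+q(z)$. Our choice of $\chi$ means
\begin{equation}\label{q}
(r-1)\,q=b'+\tfrac\gamma2z^3+\kappa z .
\end{equation}
The polynomial $q$ has degree exactly three. Otherwise $\gamma=-2\beta<0$ and
$\alpha\beta=(2-r)\beta^2<\gamma^2$, and $u$ would not be positive definite.

At $x=0$, $2Q$ equals $q\,(rq-2b')$ plus terms of degree at most two.
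By~\eqref{rule2} this product has degree at most two, so $rq=2b'$. Combined
with~\eqref{q}, this gives
\[
b'=\frac{r}{r-2}\Big(\frac\gamma2z^3+\kappa z\Big),
\]
which is~\eqref{family}. Finally, if $r<2$, then $\alpha>0$ forces $\gamma<0$, while
$\alpha\beta=r\gamma^2/4<\gamma^2$. This again contradicts positive definiteness.
Hence $r>2$ and $\gamma>0$, and Theorem~\ref{thm:gyr} is proved. \qed

\end{document}
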